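# Limits of Simulation Budget Allocation for Subset Selection Using Regression Metamodels with Uncertain Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned quadratic metamodels allow the top $m$ of $t$ designs to be selected by simulating three designs per partition, provided that the partition is right. We determine how far this proviso can be relaxed for equally spaced designs with normal noise of common variance $\sigma^2$. Write the best worst-case decay rate of the probability of a selection error larger than $\delta$ as $\delta^2/(2\sigma^2N)$. For every family of candidate partitions and every $m$, we show that $N$ is within absolute constant factors of the number of dyadic length-and-position classes of the candidate pieces. For $l$ partitions of $k\ge3$ designs, with $l\to\infty$ and $m=o(l)$, we find the leading constant. It gives $N\sim3l$ if the partition is right, $N\sim12\,l\ln k$ if one breakpoint may have been overlooked and $k\to\infty$, and $N\sim t$, as with no metamodel, if two may have been. The middle rate requires sequential sampling: with one overlooked breakpoint, every allocation fixed in advance has $N\ge t$.

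**Keywords:** Simulation optimization; ranking and selection; subset selection; regression; unknown breakpoints.

## 1. Introduction

Stochastic simulation is often the only way to compare the designs of a queueing, inventory or production system, and each replication can be expensive. Ranking and selection (R&S) studies how to spend a limited number of replications on such a comparison. This paper concerns the selection of the $m$ best of $t$ designs under a fixed budget.

Optimal computing budget allocation (OCBA) was developed by Chen et al. (2000), given a large deviations basis by Glynn and Juneja (2004), and extended to subsets by Chen et al. (2008). Brantley et al. (2013) shared information among designs through a quadratic metamodel. Brantley et al. (2014) and Xiao et al. (2015) used one quadratic on each of several adjacent partitions.

Gao et al. (2019) brought this approach to subset selection. Their rule OCBA-mrp takes $l$ partitions as given and assigns the budget to at most three support designs in each. The saving rests on the partition being right, yet a user may not know every place where the response changes its form. We ask how much of the saving any procedure can keep in that case.

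Several lines of work are close to this question. Soare et al. (2014) and Maiti et al. (2026) study selection under one known linear model. Dette et al. (2008) construct designs for estimating free-knot splines. Hall and Molchanov (2003) and Lan et al. (2009) locate a jump by sampling in stages, and Lazzaro and Pike-Burke (2025) and Graf and Thuot (2026) give finite-sample bounds for locating the jumps of a piecewise constant mean. Castro et al. (2005) bound the integrated squared error of active regression. Selection raises a different difficulty. A short piece can contain the best designs while contributing almost nothing to the integrated error, and the two adjoining quadratics can agree at the breakpoint.

We work with equally spaced designs, normal noise of common variance, and a worst-case criterion with a tolerance. We avoid an instance-by-instance criterion because, even without a metamodel, no procedure attains the best static rate at every instance with three or more designs (Degenne, 2023; Goldberger, 2026).

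The first contribution determines the optimal rate up to absolute constants for an arbitrary family of candidate partitions and any $m$. In particular, an unknown partition whose pieces have at least $k$ designs each costs only a constant factor relative to known partitions of $k$ designs.

The second contribution is the exact leading constant when $l\to\infty$, $m=o(l)$, and $o(l)$ of the given partitions may be wrong. For large $k$, the possibility of a single overlooked breakpoint divides the optimal rate by $(4+o(1))\ln k$. The matching procedure samples each design roughly in inverse proportion to its distance from the ends of its partition. Two overlooked breakpoints remove the whole first-order saving. We also show that one is enough to prevent any fixed allocation from more than doubling the worst-case rate guaranteed by equal allocation. To our knowledge these results are new, apart from the benchmark cases of a known partition and of no metamodel.

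Section 2 treats general families of partitions, and Section 3 treats overlooked breakpoints. Section 4 gives the algorithms, Section 5 evaluates the bounds, and Section 6 concludes. The proofs are in the Appendix.

## 2. Subset Selection with an Uncertain Partition

### 2.1 Problem formulation

Smaller means are better, and "quadratic" means of degree at most two. We use the following notation.

- $t\ge3$: number of designs, located at $1,\dots,t$;
- $m$: size of the subset to be selected, $1\le m<t$;
- $f(i)$: mean performance of design $i$;
- $n$, $n_i$: total budget and number of replications of design $i$;
- $\mathcal P$: a nonempty family of *segmentations*, that is, divisions of $\{1,\dots,t\}$ into intervals called *pieces*;
- $\mathcal I$: set of all pieces of members of $\mathcal P$;
- $\mathcal F(\mathcal P)$: set of functions that are quadratic on each piece of some member of $\mathcal P$;
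- $|w|=\sum_iw_i$ and $\|f\|_w^2=\sum_iw_if(i)^2$, for weights $w_i\ge0$.

A replication of design $i$ returns $f(i)$ plus independent normal noise with mean zero and variance $\sigma^2$. A procedure $\pi$ may use $n$ and all past outputs to choose each replication, and it may use any final selection rule.

Fix $\delta>0$. A set $S$ of $m$ designs is *$\delta$-correct* if $f(i)\le f(j)+\delta$ for all $i\in S$ and $j\notin S$. When the $m$th and $(m+1)$th smallest means differ by more than $\delta$, only the true top-$m$ set qualifies. Let $PFS_n(f)$ be the probability that the selected set is not $\delta$-correct. For a class $\mathcal F$ of mean functions, define

$$R(\pi)=\liminf_{n\to\infty}-\frac1n\ln\sup_{f\in\mathcal F}PFS_n(f),\qquad N(\pi)=\frac{\delta^2}{2\sigma^2R(\pi)},\qquad N=\inf_\pi N(\pi).\tag{1}$$

We call $N$ the *effective number of designs*. As $p\to0$, a budget of about $2\sigma^2N\delta^{-2}\ln(1/p)$ brings the worst-case error probability down to $p$.

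### 2.2 Optimization model under the large deviations framework

We compare $N$ with the value of the convex program

$$G=\min\big\{|w|:\ w\ge0,\ f(x)^2\le\|f\|_w^2\ \text{ for all }f\in\mathcal F\text{ and all designs }x\big\}.\tag{2}$$

The weights $w\equiv1$ are feasible, so $G\le t$. For $\mathcal F=\mathcal F(\mathcal P)$ we write $N(\mathcal P)$ and $G(\mathcal P)$. A quadratic on a piece, extended by zero, belongs to $\mathcal F(\mathcal P)$. The constraints in (2) are therefore equivalent to

$$q(x)^2\le\sum_{i\in I}w_iq(i)^2\qquad\text{for all }I\in\mathcal I,\ x\in I\text{ and quadratics }q.\tag{3}$$

Thus one allocation must bound the least squares prediction variance on every candidate piece at once. For a single piece with at least three designs, the least total weight satisfying (3) is $3$, by the theorem of Kiefer and Wolfowitz (1960).

**Theorem 1.** *For every nonempty class $\mathcal F$ closed under multiplication by real numbers, and every $m$,*
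$$\sqrt N\ge\sqrt G-\sqrt2 .$$

### 2.3 Order of the optimal rate

An interval $I$ has *type* $(s,j)$ if
$$2^s\le|I|<2^{s+1}\qquad\text{and}\qquad j2^s\le\min I<(j+1)2^s.$$
It then lies in $[j2^s,(j+3)2^s)$. Let $T(\mathcal P)$ be the number of types that occur in $\mathcal I$. Nested pieces share samples, and a heavily sampled cluster of designs permits extrapolation. The next lemma shows that these effects save only a constant factor.

*Lemma 1: For every family $\mathcal P$ on any number of designs, $T(\mathcal P)\le7681\,G(\mathcal P)$.*

We obtain upper bounds through a deterministic problem. A *query* of weight $a>0$ at design $i$ returns $f(i)+e$ for an arbitrary error $e$. A *strategy of cost $B$* makes a bounded number of adaptive queries, whose total weight is at most $B$ whatever the answers. The *energy* of a run is the sum of $ae^2$ over its queries.

*Lemma 2: Suppose that a strategy of cost $B$ returns a $\delta$-correct set whenever $f\in\mathcal F$ and the energy is less than $\delta^2$. Then $N\le B$.*

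*Lemma 3: For every family $\mathcal P$ on any number of designs and all $E,\varepsilon>0$, there is a strategy of cost $2^{34}T(\mathcal P)E^2/\varepsilon^2$ that returns $\hat f$ with $\max_i|\hat f(i)-f(i)|\le\varepsilon$ whenever $f\in\mathcal F(\mathcal P)$ and the energy is less than $E^2$.*

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every $t$, $m$ and $\mathcal P$,*
$$c\,T(\mathcal P)\le N(\mathcal P)\le C\,T(\mathcal P).$$

Neither the number of candidate segmentations nor the search for the breakpoints contributes a logarithmic factor. The proof gives $c=2^{-18}$ and $C=2^{36}$, which we have not tried to optimize.

**Corollary 1.** *Let $t=lk$, and let $\mathcal P_{\ge k}$ consist of all segmentations whose pieces have at least $k$ designs. For every $m$, we have $N(\mathcal P_{\ge k})\le8Cl$, and $N(\mathcal P_{\ge k})\ge(9-o(1))l$ as $k,l\to\infty$.*

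## 3. Subset Selection with Overlooked Breakpoints

### 3.1 Problem formulation

Let the user divide $t=lk$ designs into $l$ adjacent partitions of $k$ designs each. We add the following notation.

- $\mathcal Q$: a family of segmentations of $\{1,\dots,k\}$ that includes the one-piece segmentation;
- $\mathcal Q_d$: the family of all segmentations of $\{1,\dots,k\}$ with at most $d$ breakpoints;
- $b\ge1$: a bound on the number of partitions that contain overlooked breakpoints;
- $\mathcal P(\mathcal Q,b)$: the segmentations obtained by subdividing at most $b$ partitions, each according to a member of $\mathcal Q$.

For example, $\mathcal P(\mathcal Q_0,1)$ is the mean model of Gao et al. (2019), and $\mathcal P(\mathcal Q_1,1)$ allows one further breakpoint anywhere in the domain.

### 3.2 Asymptotically optimal solution

Gao et al. derive their allocation between partitions in the limit $l\to\infty$. In that limit Theorem 1 is sharp when $b+m=o(l)$.

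**Theorem 3.** *There is an absolute constant $C'$ such that, for every $k\ge1$, every $\mathcal Q$, and $b+m\le l$,*
$$\left|\frac{N(\mathcal P(\mathcal Q,b))}{l\,G(\mathcal Q)}-1\right|\le C'\left(l^{-1/5}+\Big(\frac{b+m}{l}\Big)^{1/3}\right).$$

It remains to solve program (2) within one partition. Put
$$\lambda=\Big(6\sum_{z=1}^{k-1}\frac1z\Big)^{1/2},\qquad\omega_0=\lambda+1,\qquad\omega_z=\frac{6(1+1/\lambda)}{z}\quad(z\ge1).$$

**Theorem 4.** *For $k\ge3$, we have $G(\mathcal Q_0)=3$ and $G(\mathcal Q_2)=k$. The weights*
$$w_i=\omega_{i-1}+\omega_{k-i},\qquad i=1,\dots,k,\tag{4}$$
*are feasible for $\mathcal Q_1$, and as $k\to\infty$,*
$$12\ln k-O(\ln\ln k)\le G(\mathcal Q_1)\le2(\lambda+1)^2=12\ln k+O(\sqrt{\ln k}).$$

For $k\ge3$, $l\to\infty$ and $b+m=o(l)$, Theorems 3 and 4 give

$$N(\mathcal P(\mathcal Q_d,b))=(1+o(1))\times\begin{cases}3l,&d=0,\\12\,l\ln k,&d=1\text{ and }k\to\infty,\\lk,&d=2.\end{cases}\tag{5}$$

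Theorem 3 with $k=1$ gives $N=(1+o(1))t$ for arbitrary means and $m=o(t)$. So the last case of (5) is the rate with no metamodel, even when $b=1$.

*Remark 1.* The logarithm remains when jumps are excluded. Let $\mathcal F$ consist of the restrictions of continuous piecewise quadratics with knots at the multiples of $k$ and at most one other point. Then $N\ge(3/2-o(1))\,l\ln k$ as $k\to\infty$.

### 3.3 Fixed allocations

The savings in Corollary 1 and in the middle case of (5) require sequential sampling. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** *Let $n_1,\dots,n_t$ be fixed before sampling, and let $m$ and the selection rule be arbitrary. For $\mathcal F=\mathcal F(\mathcal P(\mathcal Q_1,1))$ and every design $i$,*
$$\sup_{f\in\mathcal F}PFS_n(f)\ge\Phi(-\delta\sqrt{n_i}/\sigma),$$
*and hence $N(\pi)\ge t$. For $\mathcal F=\mathcal F(\mathcal P_{\ge k})$ with $l\ge3$, the same inequality holds for $k<i\le t-k$, and hence $N(\pi)\ge t-2k$.*

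Equal allocation with sample means has $N(\pi)\le2t$ for arbitrary means, by a union bound over pairs. With one overlooked breakpoint, no fixed allocation improves on that guarantee by more than a factor of two. A fixed allocation with three support designs per partition and $k\ge4$ has worst-case error probability at least $1/2$ at every budget.

## 4. Sequential Budget Allocation Algorithms

Both algorithms are stated as strategies. The proof of Lemma 2 converts their query weights into replication counts without using $\sigma$. Ties and other free choices are resolved by a fixed measurable rule.

The first algorithm proves Lemma 3. It is written for $E=1$ and $\varepsilon=8C_0$, where $C_0=2^{11}$. Its SEARCH step is a simple form of searching with lies (Rivest et al., 1980), using a walk that can undo its mistakes as in Feige et al. (1994).

**(1) Recovery Algorithm**

**INITIALIZE:** For each type $(s,j)$ occurring in $\mathcal I$, mark the designs in $[j2^s,(j+3)2^s)$ that are divisible by $\max(1,2^{s-4})$. Let $A$ be the marked set. Query each $i\in A$ once with weight $1$, obtaining $y(i)$.

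**FIT:** Choose $g\in\mathcal F(\mathcal P)$ with $|g-y|\le1$ on $A$, together with a segmentation in $\mathcal P$ on whose pieces $g$ is quadratic. Set $\hat f=g$. If there is no such $g$, return $\hat f=0$.

**LOOP:** Split each piece $I$ of $g$ with $|I|\ge32$ into two halves whose sizes differ by at most one. Apply the next three steps to the left half, and their mirror images to the right half.

**EXTEND:** Let $a=\min I$. Find the least $a'\in\{1,\dots,a\}$ for which some quadratic $p$ satisfies $|p-y|\le1$ on $A\cap[a',a-1]$, and fix such a $p$. Let $z_1<\dots<z_r$ be the designs of the left half at which $|p-g|>6C_0$.

**SEARCH:** Set $u=0$ and run $4t$ rounds. In each round, query those of $z_u,z_{u+1}$ that exist, with weight $1/t$ each. Label each queried design $p$ or $g$ according to which value is nearer to the answer. If $z_u$ is labeled $g$, decrease $u$ by one. Otherwise, if $z_{u+1}$ is labeled $p$, increase $u$ by one. Otherwise record a vote for $u$.

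**UPDATE:** Let $\hat u$ be the value with the most votes, and set $\hat f=p$ at $z_1,\dots,z_{\hat u}$.

**END OF LOOP.** Return $\hat f$.

The second algorithm proves the upper bound in Theorem 3. It follows the familiar screen-then-select pattern (Nelson et al., 2001), with an optimistic score taken over all candidate pieces.

**(2) Screening Algorithm**

**INITIALIZE:** Let $w$ attain $G(\mathcal Q)$. Set
$$v=\lceil l^{2/5}\rceil,\qquad L=b+m+v,\qquad\eta=(L/l)^{1/3},\qquad\kappa=1+\eta+v^{-1/2}.$$

**SIMULATE:** In every partition, query the $i$th design with weight $\kappa^2w_i$ whenever $w_i>0$.

**SCORE:** Fit a quadratic $\hat q_I$ on each candidate piece $I$ by least squares with weights $w$. Let $c_h$ be the least value of $\hat q_I(x)$ over all candidate pieces $I$ in partition $h$ and all $x\in I$.

**SCREEN:** Retain the $\min(L,l)$ partitions with the lowest scores.

**RECOVER:** On each retained partition, run the strategy of Lemma 3 for $\mathcal Q$ with $E=\delta$ and $\varepsilon=\eta\delta/(2\kappa)$.

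**SELECT:** Return the $m$ retained designs with the smallest $\hat f$.

The analysis applies to any feasible $w$, with $|w|$ in place of $G(\mathcal Q)$. In particular, the explicit weights (4) attain the middle case of (5).

## 5. Numerical Examples

The following figures evaluate the bounds above and involve no simulation. The table gives $G(\mathcal Q)$, which by Theorem 3 is the limiting effective number of designs per partition.

| $k$ | Correct partition | One overlooked breakpoint | Two overlooked breakpoints |
|---|---|---|---|
| 10 | 3 | at least 9.49 | 10 |
| 100 | 3 | at most 87 | 100 |
| 1000 | 3 | at most 119 | 1000 |
| 10000 | 3 | at most 151 | 10000 |

The upper bounds are $2(\lambda+1)^2$, rounded up. For $k=10$, constraint (3) on $\{1,2,3\}$ gives $w_1,w_2,w_3\ge1$. Taking $q(i)=(i-1)(i-3)$ on the first four and the first five designs gives
$$w_4+\tfrac19w_2\ge1,\qquad w_5+\tfrac9{64}w_4+\tfrac1{64}w_2\ge1.$$
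Adding these five inequalities with multipliers $1,\frac89,1,\frac{55}{64},1$ yields $w_1+\dots+w_5>4.748$. The other half of the partition is symmetric.

Experiment 4 of Gao et al. (2019) uses ten designs per partition. With many partitions of that size, protection against one overlooked breakpoint reduces the gain from regression from a factor of $10/3$ to less than $1.06$. With a thousand designs per partition, a factor of more than eight remains.

## 6. Conclusions

For equally spaced designs with a common normal variance, the worst-case value of a piecewise quadratic metamodel is governed by the number of scales and positions that its pieces may occupy. A known minimum piece length preserves the order of the saving. One unrestricted extra breakpoint costs a logarithmic factor, and two leave only a constant-factor gain at most.

Our leading constants are proved for $l\to\infty$ and $b+m=o(l)$. For fixed $l$, for larger subsets, and for $\mathcal P_{\ge k}$, Theorem 2 gives the order and the exact constant remains open.

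## Appendix

We twice combine two nonzero weight vectors $u$ and $v$ into
$$w=\big(\sqrt{|u|}+\sqrt{|v|}\big)\Big(\frac u{\sqrt{|u|}}+\frac v{\sqrt{|v|}}\Big).$$
By direct summation and the Cauchy–Schwarz inequality,
$$|w|=\big(\sqrt{|u|}+\sqrt{|v|}\big)^2,\qquad\|f\|_u+\|f\|_v\le\|f\|_w.\tag{6}$$

### Proof of Theorem 1

The first step is a standard change of measure (Kaufmann et al., 2016; Degenne, 2023), conditioned here on the selected set. Let $\pi$ be a procedure with $N(\pi)<B<\infty$. We may assume that it spends the whole budget.

Let $P_0$ be the law under $f\equiv0$. For each $n$, some set $S_n$ is selected with $P_0$-probability at least $p_0=1/\binom tm$. Call this event $A_n$. Along a subsequence, $S_n$ equals a fixed set $S$ and $E_0[n_i\mid A_n]/n\to\alpha_i$ for every $i$, where $|\alpha|=1$.

Fix $f\in\mathcal F$ for which $S$ is not $\delta$-correct. Let $i_\tau$ and $Y_\tau$ be the design and output of replication $\tau$, and put $M=\sum_\tau f(i_\tau)Y_\tau$. Then
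$$PFS_n(f)\ge P_f(A_n)=E_0\Big[\mathbf 1_{A_n}\exp\Big(\frac M{\sigma^2}-\frac{\sum_in_if(i)^2}{2\sigma^2}\Big)\Big].$$
Under $P_0$, the terms of $M$ are martingale differences, so $E_0M^2\le n\sigma^2\max_if(i)^2$. Hence $E_0[\,|M|\mid A_n]=O(\sqrt n)$. Jensen's inequality conditional on $A_n$ gives
$$\ln PFS_n(f)\ge\ln p_0-\frac{\sum_iE_0[n_i\mid A_n]f(i)^2}{2\sigma^2}-O(\sqrt n).$$
Thus $R(\pi)\le\|f\|_\alpha^2/(2\sigma^2)$. With $u=B\alpha$, it follows that $\|f\|_u\ge\delta$.

Since $\mathcal F$ is closed under real multiples, we conclude that
$$|f(i)-f(j)|\le\|f\|_u\qquad\text{for all }f\in\mathcal F,\ i\in S,\ j\notin S.$$
Let $v$ put unit weight on one design in $S$ and one design outside $S$. Comparing any design $x$ with whichever of these two lies on the other side of the selection gives $|f(x)|\le\|f\|_u+\|f\|_v$. By (6), $G\le(\sqrt B+\sqrt2)^2$. Taking the infimum over $\pi$ and $B$ proves the theorem. ∎

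### Proof of Lemma 1

We start with a count of the kind used for compressed quadtrees. Let $Z$ be a finite set of designs and $h\ge0$ an integer. Call a type $(s,j)$ *spread* if some interval of that type contains two points of $Z$ more than $2^{s-h}$ apart. We claim that
$$\text{there are at most }4(h+2)|Z|\text{ spread types.}\tag{7}$$

For each integer $r$, let $\nu_r\le|Z|$ be the least number of closed real intervals of length $2^r$ that cover $Z$. Let $b_s$ be the number of spread types with first coordinate $s$. At least $b_s/4$ of them share the same value of $j$ modulo $4$. Their witnessing intervals are more than $2^s$ apart, so no interval of length $2^{s-h}$ meets two of them.

Take a smallest cover of $Z$ by intervals of length $2^{s-h}$. The two points in each witnessing interval lie in different members of the cover, and different witnesses give disjoint pairs of members. Each pair fits in an interval of length $2^{s+1}+2\cdot2^{s-h}\le2^{s+2}$. Hence $\nu_{s+2}\le\nu_{s-h}-b_s/4$. Summing over $s\ge0$ gives
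$$\sum_sb_s\le4(\nu_{-h}+\dots+\nu_1),$$
which proves (7).

Now let $w$ satisfy (3) with $|w|=G$. A one-design piece has weight at least $1$, so at most $G$ types have $s=0$.

Let $I\in\mathcal I$ have type $(s,j)$ with $s\ge1$. Let $z\in I$ be a weighted median, so that $I\cap[1,z]$ and $I\cap[z,t]$ each carry at least half the weight of $I$. Let $\mu_h$ be the weight of $\{i\in I:|i-z|>2^{s-h}\}$. One end of $I$ is at least $2^{s-2}$ from $z$, and all of $I$ is within $2^{s+1}$ of $z$. Applying (3) to $q(x)=x-z$ gives
$$4^{s-2}\le\sum_{i\in I}w_i(i-z)^2\le\sum_{h\ge0}\mu_h4^{s-h+1}.$$
Since $\sum_h(3/4)^h=4$, some $h$ has $\mu_h\ge3^h/256$.

Put $\theta_h=3^h/512$. On one side of $z$, the designs of $I$ at distance more than $2^{s-h}$ from $z$ have weight at least $\theta_h$. By the median property, the designs of $I$ on the other side, including $z$, also have weight at least $\theta_h$.

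Let $Z_h$ be the set of $i$ at which $\lfloor(w_1+\dots+w_i)/\theta_h\rfloor$ increases. Then $|Z_h|\le G/\theta_h$, and every interval of weight at least $\theta_h$ meets $Z_h$. So the type of $I$ is spread for $Z_h$ and $h$. By (7),
$$T\le G+\sum_{h\ge0}4(h+2)\frac{512\,G}{3^h}=7681\,G.\qquad∎$$

### Proof of Lemma 2

Let $D$ bound the number of queries, and let $n>D$. Answer a query of weight $a$ with the average of $\lceil a(n-D)/B\rceil$ fresh replications. This uses at most $n$ replications.

Given the past, the standardized error $\xi$ of each average is standard normal, and $ae^2\le\sigma^2B\xi^2/(n-D)$. The successive values of $\xi$ are therefore independent standard normals, after padding to $D$ terms if the strategy stops early. For every $f\in\mathcal F$,
$$PFS_n(f)\le P\Big\{\chi_D^2\ge\frac{(n-D)\delta^2}{\sigma^2B}\Big\}.$$
The right side has decay rate $\delta^2/(2\sigma^2B)$. ∎

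### Proof of Lemma 3

We show that the Recovery Algorithm has cost $64T$ and has error at most $8C_0=2^{14}$ when the energy is less than $1$. The lemma then follows by running it on $f/\gamma$, with $\gamma=2^{-14}\varepsilon$, and multiplying all weights by $E^2/\gamma^2$.

*Cost.* Each type marks at most $48$ designs. Disjoint intervals have different types, so $g$ has at most $T$ pieces. Each piece needs at most two searches, each of weight at most $8$. The total is at most $64T$.

*Extrapolation.* A piece with fewer than $32$ designs lies in $A$. Let $J\in\mathcal I$ have type $(s,j)$ with $s\ge5$, and let $K\subseteq J$ be an interval with $|K|\ge|J|/4$. Then $K$ contains three consecutive multiples of $d=2^{s-4}$, all of them marked. Since $|J|<32d$, their Lagrange polynomials are bounded on $J$ by $512$, $1024$ and $512$. Hence every quadratic $q$ satisfies
$$\max_J|q|\le C_0\max_{A\cap K}|q|.\tag{8}$$

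*Two candidates suffice.* The energy bound gives $|y-f|<1$ on $A$. So $g$ exists, and $|f-g|\le2$ on $A$. This settles the pieces of $g$ with fewer than $32$ designs.

Let $I$ be a longer piece of $g$. We claim that its left half has an initial part, possibly empty, on which $|f-p|\le2C_0$, and that $|f-g|\le2C_0$ on the rest of the left half.

Fix a true segmentation for $f$. Let $J$ be one of its pieces that meets the left half of $I$, and put $K=I\cap J$. There are three cases.

1. If $|J|<32$, then $J\subseteq A$ and $|f-g|\le2$ on $K$.
2. If $|J|\ge32$ and $|K|\ge\min(|I|,|J|)/4$, apply (8) on the shorter of $I$ and $J$ to the quadratic that equals $f-g$ on $K$. This gives $|f-g|\le2C_0$ on $K$.
3. Otherwise $J$ is not contained in $I$ and does not contain the right half of $I$. So $J$ extends to the left of $a=\min I$, and $K$ is an initial part of the left half. The interval $K'=[\min J,a-1]$ contains more than three quarters of $J$. The true quadratic on $J$ fits $y$ within $1$ on $A\cap K'$, so $a'\le\min J$. Hence $|f-p|\le2$ on $A\cap K'$, and (8) gives $|f-p|\le2C_0$ on $J$.

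Only the true piece containing $a$ can fall in the third case. This proves the claim.

*The search succeeds.* At designs of the left half other than $z_1,\dots,z_r$, the claim gives $|f-g|\le8C_0$. Let $u^*$ be the number of the $z_i$ in the initial part. Call the label $p$ correct at $z_1,\dots,z_{u^*}$, and the label $g$ correct at the other $z_i$.

Since $|p-g|>6C_0$ at each $z_i$, a query with $|e|<1$ gives the correct label. Each wrong label thus uses energy at least $1/t$, and at most $t-1$ rounds contain a wrong label.

A round with correct labels moves $u$ one step toward $u^*$, or votes for $u^*$ if $u=u^*$. Any other round increases $|u-u^*|$ by at most one. So at most $r+t-1\le2t-1$ rounds with correct labels fail to vote for $u^*$. It follows that $u^*$ receives at least $4t-(t-1)-(2t-1)=t+2$ votes, while all other values together receive at most $t-1$.

Hence $\hat u=u^*$, and $|\hat f-f|\le2C_0$ at every $z_i$. The right halves are symmetric. ∎

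### Proof of Theorem 2

The class $\mathcal F(\mathcal P)$ contains every quadratic, so $G\ge3$ by the Kiefer–Wolfowitz theorem. Theorem 1 and Lemma 1 give
$$N\ge\big(1-\sqrt{2/3}\big)^2G\ge G/30\ge2^{-18}T.$$
For the upper bound, apply Lemma 3 with $E=\delta$ and $\varepsilon=\delta/2$. The $m$ designs with the smallest $\hat f$ form a $\delta$-correct set. Lemma 2 then gives $N\le2^{36}T$. ∎

### Proof of Corollary 1

Only scales with $k/2<2^s\le t$ occur, and scale $s$ has at most $2t/2^s$ types. Hence $T\le8l$, and Theorem 2 gives the upper bound.

For the lower bound, let $\phi(x)=(10x^2-8x+1)/3$, so that $\phi(1)=1$ and $\int_0^1\phi^2=1/9$. Each interval $\{a+1,\dots,a+k\}$ with $k\le a\le t-2k$ belongs to $\mathcal I$. So (3) gives $1\le\sum_{i=1}^kw_{a+i}\phi(i/k)^2$. Summing over $a$ yields
$$t-3k+1\le|w|\sum_{i=1}^k\phi(i/k)^2=|w|\big(k/9+O(1)\big).$$
Thus $G\ge(9-o(1))l$, and Theorem 1 completes the proof. ∎

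### Proof of Theorem 3

Since $b\ge1$, constraint (3) splits into $l$ copies of the constraint for $\mathcal Q$. Hence $G(\mathcal P(\mathcal Q,b))=lG(\mathcal Q)\ge l$. Theorem 1 gives
$$N\ge lG(\mathcal Q)\big(1-2\sqrt{2/l}\big).$$

For the upper bound, run the Screening Algorithm and suppose that the energy is less than $\delta^2$. Put $\delta'=\delta/\kappa$. Let $E_h$ be the $w$-norm of the errors made in partition $h$ during SIMULATE, so that $\sum_hE_h^2<\delta'^2$.

Suppose that $f$ is quadratic on a candidate piece $I$ of partition $h$. Then $\hat q_I-f$ is the $w$-orthogonal projection of the errors onto the quadratics on $I$. Its norm is at most $E_h$, so (3) gives $|\hat q_I-f|\le E_h$ on $I$. This has two consequences.

- (i) Every design in partition $h$ has mean at least $c_h-E_h$, because its true piece is a candidate.
- (ii) If partition $h$ is not subdivided, one of its designs has mean at most $c_h+E_h$, because $f$ is quadratic on all its candidate pieces.

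Let $\bar c$ be the largest retained score. Take a selected design $i$ and an unselected design $j$. If $j$ is retained, Lemma 3 gives $f(i)\le f(j)+\eta\delta'\le f(j)+\delta$.

Suppose that $j$ is discarded. Then exactly $L$ partitions are retained, and (i) gives $f(j)\ge\bar c-\delta'$. At most $b$ partitions are subdivided, and at most $v$ have $E_h>\delta'/\sqrt v$. By (ii), at least $L-b-v=m$ retained designs have mean at most $\bar c+\delta'/\sqrt v$. All retained means are recovered to within $\eta\delta'/2$, so
$$f(i)\le\bar c+\delta'/\sqrt v+\eta\delta'\le f(j)+\kappa\delta'=f(j)+\delta.$$

The selected set is therefore $\delta$-correct. By Lemmas 1–3,
$$N\le\kappa^2\Big(lG(\mathcal Q)+\frac{2^{36}L\,T(\mathcal Q)}{\eta^2}\Big)\le\kappa^2\,lG(\mathcal Q)\big(1+2^{49}\eta\big).$$
Finally, $v^{-1/2}\le l^{-1/5}$ and $\eta\le((b+m)/l)^{1/3}+2l^{-1/5}\le3$. These give the stated bound. ∎

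### Proof of Theorem 4

The value $G(\mathcal Q_0)=3$ is the Kiefer–Wolfowitz theorem. Under $\mathcal Q_2$ every single design is a piece, so (3) forces $w_i\ge1$ for all $i$, and $G(\mathcal Q_2)=k$. The pieces of $\mathcal Q_1$ are the initial and final intervals of $\{1,\dots,k\}$.

*Upper bound.* Densities inversely proportional to the distance from an endpoint also appear in the sampling of Fourier-sparse signals (Chen and Price, 2019; Avron et al., 2019). Here we need the exact constant.

Index an initial interval by $z=0,\dots,r$. We claim that every quadratic $q$ satisfies
$$|q(x)|\le|q(0)|+\Big(\sum_{z=1}^r\frac{6\,q(z)^2}z\Big)^{1/2},\qquad x=0,\dots,r.\tag{9}$$
This is clear for $r\le1$, so let $r\ge2$. Put
$$\mu=\frac{2r+1}3,\qquad U=\frac{r(r+1)}2,\qquad V=\frac{(r-1)(r+2)}{18}.$$
For the inner product $\sum_{z=1}^rp(z)q(z)/z$, the polynomials $z$ and $z(z-\mu)$ are orthogonal, with squared norms $U$ and $UV$. The quadratics that vanish at $0$ therefore have the reproducing kernel
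$$K(x,z)=\frac{xz}U\Big(1+\frac{(x-\mu)(z-\mu)}V\Big).$$

On $[\mu,r]$, the function $K(x,x)$ increases to $K(r,r)=6r^2/((r+1)(r+2))<6$. On $[0,\mu]$, we have $x(\mu-x)\le\mu^2/4$. Since $\mu^2\le U$ and $\mu^2\le16V$, this gives
$$K(x,x)\le\frac{\mu^2}U\Big(1+\frac{\mu^2}{16V}\Big)\le2.$$
Direct summation also gives
$$\rho(x):=\sum_{z=1}^r\frac{K(x,z)}z=\frac{6x(r+1-x)}{(r+1)(r+2)}\in\big[0,\tfrac32\big].$$
Applying the reproducing property to $q-q(0)$ yields
$$q(x)=(1-\rho(x))\,q(0)+\sum_{z=1}^r\frac{K(x,z)q(z)}z.$$
Since $|1-\rho(x)|\le1$ and $\sum_zK(x,z)^2/z=K(x,x)\le6$, the Cauchy–Schwarz inequality proves (9).

Now use (6) to combine a unit weight at $0$ with the weights $6/z$ for $1\le z\le k-1$. The result is $(\omega_z)$, of total weight $(\lambda+1)^2$, and it satisfies (3) on every initial interval. Adding its mirror image gives (4).

*Lower bound.* Let $w$ be feasible, and let $\psi(x)=2x^2-x$. Then $\psi(1)=1$ and $\int_0^1\psi(x)^2\,dx/x=1/6$. Constraint (3) on $\{1,\dots,r\}$ gives
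$$1\le\sum_{i\le r}w_i\psi(i/r)^2.\tag{10}$$

For real $r\ge i$, put $F_i(r)=\psi(i/r)^2/r$. Then $\int_i^\infty F_i=1/6$. Since $|\psi|\le1$ and $|\psi'|\le3$ on $[0,1]$, we also have $|F_i'(r)|\le7/r^2$. Comparing the sum with the integral gives, for every positive integer $r_0$,
$$\sum_{r\ge\max(i,r_0)}F_i(r)\le\frac16+\frac7{r_0}.$$
Divide (10) by $r$ and sum over $r_0\le r\le k/2$ to obtain
$$\ln\frac k{2r_0}\le\Big(\frac16+\frac7{r_0}\Big)\sum_{i\le k/2}w_i.$$
The last $\lfloor k/2\rfloor$ designs satisfy the same bound. Taking $r_0=\lceil\ln k\rceil$ gives $|w|\ge12\ln k-O(\ln\ln k)$. ∎

### Proof of Remark 1

Repeat the last argument with $\psi(x)=4x(1-x)$, for which $\int_0^1\psi^2\,dx/x=4/3$ and $|F_i'(r)|\le9/r^2$. Let $i$ be the distance from either end knot of a partition, measured into that partition. The function equal to $\psi(i/r)$ for $0\le i\le r$, and to zero elsewhere, belongs to the continuous class. Its largest value at a design is at least $1-r^{-2}$.

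So any $w$ feasible in (2) gives each half of each partition weight at least
$$\frac{(1-r_0^{-2})^2\ln(k/2r_0)}{4/3+9/r_0}=\Big(\frac34-o(1)\Big)\ln k.$$
Summing over the $2l$ halves and applying Theorem 1 proves the remark. ∎

### Proof of Theorem 5

Replacing $f$ by $-f$ and the selected set by its complement, we may assume that $m\le t/2$. Both classes are invariant under reflection of the domain, so we may also assume that $i>m$.

Fix $\Delta>\delta$ and define
$$f_1(x)=\begin{cases}\Delta\big((i-x)/m-1\big),&x\le i,\\\Delta,&x>i.\end{cases}$$
Let $f_0$ agree with $f_1$ except that $f_0(i)=\Delta$. Each function is linear on two complementary intervals. So both belong to $\mathcal F(\mathcal P(\mathcal Q_1,1))$, and both belong to $\mathcal F(\mathcal P_{\ge k})$ when $k<i\le t-k$.

Under $f_0$, the $m$ designs $i-m,\dots,i-1$ have mean at most $0$. A set containing $i$ omits one of them and is not $\delta$-correct. Under $f_1$, design $i$ has mean $-\Delta$, and only $m-1$ other designs have negative mean. So a set omitting $i$ is not $\delta$-correct.

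Whether $i$ is selected is therefore a test between $f_0$ and $f_1$. The two laws differ only in $n_i$ normal observations with means $\pm\Delta$, so one of the two error probabilities is at least $\Phi(-\Delta\sqrt{n_i}/\sigma)$. Letting $\Delta\downarrow\delta$ proves the inequality. The bounds on $N(\pi)$ follow by taking, for each $n$, the permitted design with the fewest replications. ∎
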